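\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alg}[theorem]{Mechanism}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\aLP}{\alpha_{\mathrm{LP}}}
\newcommand{\bb}{\bar\beta}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{\Large\bf The Approximation Threshold for the Core of\\
Multiple Partners Matching Games with Large Odd Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple partners matching game, players with integral capacities make pairwise deals, and a deal may be repeated. Xiao, Lu and Fang gave an LP-based mechanism that pays every coalition at least $1-\frac1{l\beta}$ times its value, where $l$ is the odd girth and $\beta$ is the minimum capacity. We ask whether any polynomial-time mechanism can do better on games that admit better allocations. Let $\kappa=l\cdot\max\{\beta,2\}$ and assume $\mathrm P\ne\mathrm{NP}$. For every fixed $\beta$ and every fixed sufficiently large odd $l$, no polynomial-time mechanism reaches the factor $1-\frac{1-l^{-c}}{\kappa}$ on all weighted games that admit the factor $1-\frac{l^{-c}}{\kappa}$, where $c>0$ is an absolute constant. A rescaled dual solution is always within a ratio $1-\frac1{\kappa-1}$ of the best factor. Hence the approximation threshold is $1-\frac{1\pm o(1)}{\kappa}$ as $l$ grows. We also show that, for unit weights and any fixed $l$ and $\beta$, no polynomial-time mechanism always exceeds the factor given by the LP-relaxation, even on games with a non-empty core and a non-integral LP optimum. The weights in the first result are necessary: for unit weights and fixed $l$, the ratio $1-\frac1{4(l\beta-1)}$ is achievable.

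\medskip
\noindent\textbf{JEL Classification:} C71, C78.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that firms sign contracts in pairs, that two firms may sign the same contract several times, and that each firm can honor a limited number of contracts. The firms want to divide the total revenue so that no group gains much by leaving.

Formally, let $G=(V,E)$ be a graph with integral capacities $b_v\ge1$ and rational weights $w_e\ge0$. A \emph{$b$-matching} is a vector $x\in\mathbb Z^E_{\ge0}$ whose \emph{load} $\sum_{e\ni v}x_e$ at each vertex $v$ is at most $b_v$. The \emph{multiple partners matching game} on $G$ has player set $N=V$. The value $\gamma(S)$ of a coalition $S$ is the maximum weight of a $b$-matching in $G[S]$. We assume $\gamma(N)>0$ and write $a(S)=\sum_{v\in S}a_v$. For $0<\alpha\le1$, an allocation $a\in\mathbb R^N_{\ge0}$ is in the \emph{$\alpha$-approximate core} if
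\[
a(N)\le\gamma(N)\qquad\text{and}\qquad a(S)\ge\alpha\,\gamma(S)\quad\text{for all }S\subseteq N.
\]
The case $\alpha=1$ is the \emph{core}. Let $\alpha^*$ be the largest $\alpha$ for which such an allocation exists. A mechanism has \emph{ratio} $r$ if it always returns an allocation in the $r\alpha^*$-approximate core.

Let $\mathcal G(l,\beta)$ be the class of games whose shortest odd cycle has length $l$ and whose minimum capacity is $\beta$. Xiao, Lu and Fang \cite{XLF} compute an allocation in the $(1-\frac1{l\beta})$-approximate core of every game in this class. They establish tightness relative to the LP-relaxation, using unions of odd cycles, and they name the computation of allocations with the largest $\alpha$ as a further goal.

When all capacities are one, the LP-relaxation attains $\alpha^*$. With larger capacities it need not. A triangle with unit weights and capacities $1,2,2$ has LP value $5/2$ and $\gamma(N)=2$, and yet $(0,1,1)$ is in its core. A mechanism that looks beyond the LP might therefore remove most of the loss $\frac1{l\beta}$ on games where this loss is avoidable.

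\subsection{Our contributions}

Throughout the paper,
\[
\bb=\max\{\beta,2\},\qquad \kappa=l\,\bb ,
\]
and $\aLP$ is $\gamma(N)$ divided by the optimum of the LP-relaxation. Our lower bounds assume $\mathrm P\neq\mathrm{NP}$.

Our main result determines the best ratio of a polynomial-time mechanism on $\mathcal G(l,\beta)$, up to a lower-order term in the loss, for every $\beta$ and all large $l$. A rescaled dual solution has ratio $1-\frac1{\kappa-1}$. In the other direction, there is an absolute constant $c>0$ such that, for every fixed $\beta$ and every fixed large odd $l$, it is NP-hard to distinguish
\[
\alpha^*\ge1-\frac{l^{-c}}{\kappa}\qquad\text{from}\qquad \alpha^*\le1-\frac{1-l^{-c}}{\kappa}.
\]
Moreover, no polynomial-time mechanism reaches the second factor on all games of the first kind (Theorems \ref{thm:gap} and \ref{thm:threshold}). So for $\beta\ge2$ the loss of \cite{XLF} is asymptotically optimal among all polynomial-time mechanisms, even on games where almost all of it is avoidable. For $\beta=1$ the loss relative to $\alpha^*$ can be halved, and asymptotically no more.

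Our second result concerns unit-weight games with a non-empty core. For any fixed $l$ and $\beta$, no polynomial-time mechanism always exceeds the factor $\aLP$ when $\aLP<1$, by however small an amount. If $l$ is part of the input, this rules out the factor $1-1/(\bb(l+l^\varepsilon))$ for every fixed $\varepsilon>0$ (Theorem \ref{thm:nonempty}).

The first result uses weights, and the quantitative form of the second uses a growing $l$. One of the two is needed: for unit weights and fixed $l$, we give a polynomial-time mechanism with ratio $1-\frac1{4(l\beta-1)}$ (Theorem \ref{thm:unit}).

\subsection{Related work}

The mechanism of \cite{XLF} extends Vazirani's $\frac23$-approximate core for matching games \cite{Vaz}. The factor $\alpha^*$ is the first level of the nucleon \cite{FKFH}, capped at one. Its reciprocal measures the cost of stability \cite{Bach}.

Most known hardness results concern the variant in which each edge is used at most once. There, core membership \cite{BKPW} and core non-emptiness \cite{BBKPP} are co-NP-hard, and Aziz and Cs\'aji \cite{AC} recently proved that computing the nucleon is NP-hard. For the model with repeated deals, the closest work is that of Gangam, Taherijam and Vazirani \cite{GTV}, who show that core membership is co-NP-complete on bipartite graphs. On such graphs the LP already yields a core allocation. All of these results concern exact computation. We know of no earlier lower bound that matches the loss in \cite{XLF}.

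Two of our devices resemble constructions in \cite{GTV}: a pair of large players who can absorb all the others, and the pendant partners of Lemma \ref{lem:pad}. Other borrowed ideas are credited where they are used.

\section{Preliminaries}

\subsection{Stable vectors and the LP-relaxation}

Call $a\in\mathbb R^N$ \emph{stable} if $a(S)\ge\gamma(S)$ for all $S$. Such a vector is non-negative. Let $\tau$ be the minimum of $a(N)$ over stable vectors, so that $\alpha^*=\gamma(N)/\tau$. Let $\LP$ be the maximum weight of a fractional $b$-matching. By duality,
\[
\LP=\min\Big\{\sum_v b_vy_v:\ y\ge0,\ y_u+y_v\ge w_{uv}\text{ for all }uv\in E\Big\}.
\]
For an optimal $y$, the vector $(b_vy_v)_{v\in N}$ is stable. Hence $\gamma(N)\le\tau\le\LP$, and the \emph{rescaled dual} $(\aLP\, b_vy_v)_{v\in N}$ lies in the $\aLP$-approximate core. It is computable in polynomial time, since $\gamma(N)$ is \cite{Sch}. A vertex is \emph{saturated} if its load equals its capacity.

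For $\beta\ge2$ the next lemma follows from \cite{XLF}, whose rounding step we reuse.

\begin{lemma}\label{lem:upper}
On $\mathcal G(l,\beta)$, the rescaled dual has ratio $1-\frac1{\kappa-1}$.
\end{lemma}
\begin{proof}
Since $\aLP/\alpha^*=\tau/\LP$, we must bound the total of a stable vector $a$ from below. Let $x$ be an optimal extreme point of the relaxation, and let $y$ be an optimal dual solution. The columns in the support of $x$, restricted to saturated vertices, are linearly independent. So each component $K$ of the support is a tree, or has exactly one cycle $C$, which is odd. In the latter case all vertices of $K$ are saturated. Let $w_K$ be the weight of $x$ on $K$. It suffices to prove $a(K)\ge(1-\frac1{\kappa-1})w_K$.

If $K$ is a tree, then $a(K)\ge\gamma(K)\ge w_K$ by bipartite integrality.

Suppose that $C$ has two vertices $u,u'$ of capacity one. Split $K$ into two edge-disjoint trees that share only $u$ and $u'$. On each tree, write $x$ as the mean of a random $b$-matching. The coalition covered by this $b$-matching is paid at least its weight. The probability that $u$ is covered equals the load of $x$ at $u$ in that tree. These two probabilities sum to at most one, and the same holds for $u'$. Taking expectations and adding gives $a(K)\ge w_K$.

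Otherwise $b(C)\ge\kappa-1$. Removing leaves one at a time shows that $x$ is integral on the edges of $K$ outside $C$. On $C$ it is either integral, in which case we are done, or half of an odd integer on every edge. Let $v$ minimize $y_v$ on $C$. Starting at $v$, alternately subtract and add $\frac12$ around $C$. By complementary slackness, the resulting $b$-matching has weight $w_K-y_v$, and $w_K=\sum_{u\in K}b_uy_u\ge(\kappa-1)y_v$.
\end{proof}

\subsection{Prices, discounts and padding}

Our instances are defined by \emph{prices} $y\in\mathbb R^V_{\ge0}$, with $w_{uv}=y_u+y_v$ on every edge. The \emph{waste} of a $b$-matching in $G[S]$ is the total price of the unused capacity in $S$. Let $\xi(S)$ be the minimum waste, and call $S$ \emph{perfect} if $\xi(S)=0$. Then $\gamma(S)=\sum_{v\in S}b_vy_v-\xi(S)$.

A \emph{discount} is a vector $d\in\mathbb R^N$ with $d(S)\le\xi(S)$ for all $S$. Equivalently, $(b_vy_v-d_v)_{v\in N}$ is stable. In all our instances some fractional $b$-matching has no waste, so
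\begin{equation}\label{eq:disc}
\LP=\sum_vb_vy_v,\qquad \LP-\gamma(N)=\xi(N),\qquad \LP-\tau=\max\{d(N):d\text{ is a discount}\}.
\end{equation}

The following operation raises small capacities. Let $U\subseteq V$ and $W=\max_ew_e$. To \emph{pad} $U$, increase $b_v$ by $\beta$ for each $v\in U$, and join $v$ to a new leaf of capacity $\beta$ by an edge of weight $W$. Let $\hat\gamma$ be the new game. For $S\subseteq V$, let $\hat S$ be $S$ together with the leaves attached to it. The \emph{contraction} of a vector $\hat a$ is the vector $a\in\mathbb R^V$ defined by $a(S)=\hat a(\hat S)-\beta W|S\cap U|$.

\begin{lemma}\label{lem:pad}
Padding increases each of $\gamma(N)$, $\tau$ and $\LP$ by $\beta W|U|$. If $a$ is the contraction of $\hat a$, then $a(S)-\gamma(S)=\hat a(\hat S)-\hat\gamma(\hat S)$ for all $S\subseteq V$.
\end{lemma}
\begin{proof}
Take a $b$-matching on $\hat S$. Delete the pendant edges, and then delete further units at each $v\in S\cap U$ until its original capacity is respected. At most $\beta$ units are deleted on account of each $v$. Conversely, a $b$-matching on $S$ can be extended by $\beta$ units on each pendant edge. Thus $\hat\gamma(\hat S)=\gamma(S)+\beta W|S\cap U|$, and the same argument applies to $\LP$. It follows that contraction preserves excesses as claimed, and hence preserves stability. In the other direction, a stable vector of the original game remains stable if we add $\beta W$ on $U$ and pay the leaves nothing.
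\end{proof}

\subsection{Two facts from complexity theory}

The first fact is a gap between coloring and independence, of a kind known since \cite{LY}. We derive the bounded-degree form that we need by the expander-walk product of \cite{AFWZ}.

\begin{lemma}\label{lem:gap}
There are constants $\theta\in(0,1)$ and $C_0\in\mathbb N$ with the following property. Fix $T\ge2$, and put $q=3^T$, $\eta=\theta^{T-1}$ and $\Delta=C_0^T$. A polynomial-time reduction maps each 3-CNF formula to an $n$-vertex graph $F$ with all degrees in $[1,\Delta]$. If the formula is satisfiable, then $F$ is $q$-colorable. Otherwise every independent set of $F$ has at most $\eta n/q$ vertices.
\end{lemma}
\begin{proof}
By \cite{FHKS}, there are a constant $\psi\in(0,1)$ and a reduction from 3SAT to 5-regular graphs $H$ as follows. In the satisfiable case $H$ is 3-colorable. In the other case every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic, so every 3-colorable induced subgraph has at most $(1-\psi/2)|V(H)|$ vertices.

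Construct on $V(H)$ a $d_0$-regular multigraph, with $d_0$ an absolute constant, whose transition matrix $R$ has all non-trivial eigenvalues in $[-\frac12,\frac12]$ (see \cite{AB}). The vertices of $F$ are the pairs $(\omega,\lambda)$, where $\omega$ is a walk $\omega_1,\dots,\omega_T$ in this multigraph and $\lambda\in\mathbb Z_3^T$. There are $n/q$ walks. Join $(\omega,\lambda)$ and $(\omega',\lambda')$ if, for some $i$, either $\omega_i=\omega'_i$ and $\lambda_i\ne\lambda'_i$, or $\omega_i\omega'_i\in E(H)$ and $\lambda_i=\lambda'_i$. The degrees lie between $1$ and $6Td_0^{T-1}3^T$.

If $\chi$ is a proper 3-coloring of $H$, then $(\lambda_i-\chi(\omega_i))_{i\le T}$ is a proper $q$-coloring of $F$.

In the other case, consider an independent set. It uses each walk at most once. Let $U_i$ be the set of $i$-th vertices of its walks. The labels $\lambda_i$ properly color $H[U_i]$, so $U_i$ has density at most $1-\psi/2$. Let $P_i$ be the coordinate projection onto $U_i$. We have $R=\frac12J+\frac12R'$, where $J$ is the averaging matrix and $\|R'\|\le1$. Hence $\|P_{i+1}RP_i\|\le1-\psi/4$. So at most a $(1-\psi/4)^{T-1}$ fraction of the walks satisfy $\omega_i\in U_i$ for all $i$. Take $\theta=1-\psi/4$.
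\end{proof}

A mechanism's output cannot simply be tested for approximate core membership, so hardness of estimating $\alpha^*$ does not by itself give hardness of finding allocations. The second fact bridges this gap.

\begin{lemma}\label{lem:select}
Fix $k\ge2$. Suppose that a polynomial-time algorithm, given $k$ 3-CNF formulas of which exactly one is satisfiable, always names an unsatisfiable one. Then $\mathrm P=\mathrm{NP}$.
\end{lemma}
\begin{proof}
It is known that $\mathrm P=\mathrm{NP}$ if a polynomial-time algorithm maps every $k$-tuple of formulas to a vector in $\{0,1\}^k$ that differs from its vector of satisfiability values \cite{BKS,Ogi}. Run the given algorithm with a clock, so that it names an index $i$ on every input, and output the $i$-th unit vector.
\end{proof}

\section{Lower bounds for approximate core allocations}

Both reductions use a \emph{block}, in which parity forces the grand coalition to waste one unit on a long odd cycle. By \eqref{eq:disc}, the question is whether this waste can be deducted from the payments. It cannot if some list of perfect coalitions covers all players equally often. We first build the block. We then link many blocks so that such a list encodes a coloring. Finally, we place two formulas inside a single block to handle games with a non-empty core.

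\subsection{Building a block}

Let $X$ be a bipartite graph with capacities and with sides $A$ and $B$. Its vertices are called \emph{satellites}. The \emph{block on $X$} is obtained by adding the following vertices.
\begin{itemize}[itemsep=1pt]
\item Two adjacent \emph{bank} vertices $z_A$ and $z_B$, of capacities $b(A)+3$ and $b(B)+4$. The vertex $z_A$ is adjacent to all of $A$, and $z_B$ to all of $B$.
\item A vertex $s$ of capacity $2$, adjacent to $z_B$.
\item \emph{Ring} vertices $r_1,\dots,r_{l-1}$ of capacity $\bb$, forming the cycle $s\,r_1\cdots r_{l-1}\,s$.
\end{itemize}
The vertices outside the ring form the \emph{body}. The body is bipartite, with sides $A\cup\{z_B\}$ and $B\cup\{z_A,s\}$, so the block has a single odd cycle. Call $D\subseteq A\cup B$ \emph{removable} if $|b(D\cap A)-b(D\cap B)|=1$.

\begin{lemma}\label{lem:block}
Let $Q$ be a block in a graph $G$, and suppose that only satellites of $Q$ have neighbors outside $Q$.
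\begin{enumerate}
\item $Q$ has a fractional $b$-matching that saturates every vertex. It also has a $b$-matching whose only unused capacity is one unit at a ring vertex.
\item If $D$ is removable, then $Q-D$ has a $b$-matching that saturates every vertex.
\item If $z_A,z_B\in S$, and a $b$-matching in $G[S]$ saturates $S\cap Q$ without using an edge that leaves $Q$, then $(A\cup B)\setminus S$ is removable.
\item If $S$ contains exactly one bank vertex, then every $b$-matching in $G[S]$ leaves at least two units of that vertex unused.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be empty or removable, and put
\begin{equation}\label{eq:j}
j=1+b(D\cap B)-b(D\cap A)\in\{0,1,2\}.
\end{equation}
Match each satellite outside $D$ entirely to its bank vertex. Put $j$ units on $z_Bs$ and $3+b(D\cap A)$ units on $z_Az_B$. With $\mu=1-j/2$, give the $l$ edges of the cycle the values $\mu,\bb-\mu,\mu,\dots,\mu$, starting at $s$. This saturates $Q-D$, and it is integral when $D$ is removable. For $D=\emptyset$, we may instead use the values $1,\bb-1,1,\dots$ and put $0$ on the last edge. This proves (i) and (ii).

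For (iii), let $D=(A\cup B)\setminus S$, and let $j\in\{0,1,2\}$ be the number of units on $z_Bs$. Counting the units between $A\cup\{z_B\}$ and $B\cup\{z_A\}$ from both sides gives \eqref{eq:j}. Suppose $j=1$. Then one cycle edge at $s$ carries one unit and the other carries none. Follow the cycle from the first edge. Saturation forces the values $1,\bb-1,1,\dots$, which are all positive because $\bb\ge2$. So the second edge is used as well, a contradiction.

For (iv), the neighbors of $z_A$ other than $z_B$ have total capacity $b(A)$. Those of $z_B$ other than $z_A$ have total capacity $b(B)+2$.
\end{proof}

\subsection{Linking many blocks}\label{sec:link}

Let $F,n,q,\eta,\Delta$ be as in Lemma \ref{lem:gap}. Let $L$ be the least even integer with $L\ge q/\eta$, and let $t$ be the least odd integer with $t\ge L\Delta/\eta$. Put
\[
Y=qt,\qquad h=Y-1,\qquad M=tn .
\]
The number $h$ is even, and $Y\le C_1^T$ for an absolute constant $C_1$.

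We create a \emph{root} $o$ of capacity $n$, and one vertex of capacity $L$ for each edge of $F$. These vertices are the \emph{hubs}. Their total capacity is at most $nL\Delta\le\eta M$.

For $v\in V(F)$, let $k_v=L\deg v+1$ and $m_v=(h+L\deg v)/2$. Then $m_v$ is an integer, and $m_v\le h$. For each $j\in\{1,\dots,t\}$ we create a block $Q_{v,j}$, which gives $M$ blocks in all. The satellites of $Q_{v,j}$ form two stars.
\begin{itemize}[itemsep=1pt]
\item A center $g\in B$ of capacity $h+k_v=2m_v+1$, adjacent to \emph{tokens} $u_1,\dots,u_h\in A$ of capacity $1$.
\item A center $g'\in A$ of capacity $2m_v$, adjacent to vertices $u'_1,\dots,u'_{m_v}\in B$ of capacity $2$.
\end{itemize}
We also join $g$ to the root and to the hubs of the edges of $F$ at $v$. The price is $Y$ on bodies, $1$ on rings and $0$ on hubs. The bodies and hubs together induce a bipartite graph, so the odd girth is $l$.

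The tokens of a block can leave the bank only with $g$, and then $g$ needs $k_v$ units from the hubs. The second star lets the rest of the block stay perfect while $g$ is away.

\begin{lemma}\label{lem:link}
This game satisfies $(1-\eta)M\le\LP-\gamma(N)\le M$. Moreover:
\begin{enumerate}
\item if $F$ is $q$-colorable, then $\tau=\LP$;
\item if every independent set of $F$ has at most $\eta n/q$ vertices, then $\LP-\tau\ge(1-3\eta)M$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:block}(i), equations \eqref{eq:disc} apply and $\xi(N)\le M$. The empty set is not removable. So, by Lemma \ref{lem:block}(iii), any $b$-matching of $N$ wastes at least one in each block that uses no edge to a hub. At most $\eta M$ blocks use such an edge.

(i) In each block $Q$, the following $Y$ sets are removable and partition the satellites:
\[
\{g,g'\},\qquad \{u_i,u'_i\}\quad(i\le m_v),\qquad \{u_i\}\quad(m_v<i\le h).
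\]
List their $Y$ complements in $Q$, and also list $\{g',u'_1,\dots,u'_{m_v}\}$. All these coalitions are perfect.

Next, for each of the $q$ colors and each $j\le t$, list one more coalition. It consists of all hubs, together with the sets $\{g,u_1,\dots,u_h\}$ of the blocks $Q_{v,j}$ for which $v$ has that color. It is perfect: each $g$ takes its tokens, one unit of the root, and all $L$ units of each adjacent edge hub. No edge hub is needed twice, because a color class is independent.

Every player appears exactly $Y=qt$ times in the list. Summing $d(S)\le0$ over the list shows that $d(N)\le0$ for every discount $d$.

(ii) In each block, let $d=1$ on $g$ and on each token, let $d(z_A)=-h$, and let $d=0$ elsewhere. Let $d=-L$ on each edge hub, and let $d(o)=-n-2\eta M$. Each block contributes $1$, so $d(N)\ge(1-3\eta)M$. It remains to show that $d$ is a discount.

Fix a coalition $S$ and a $b$-matching of minimum waste in $G[S]$. For a block $Q=Q_{v,j}$, let $\xi_Q$ be the waste in $S\cap Q$, and let $x_Q$ be the number of units between $Q$ and the hubs. Call $Q$ \emph{active} if $x_Q\ge k_v$. Every block satisfies $d(S\cap Q)\le Y$. We claim that
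\begin{equation}\label{eq:inactive}
d(S\cap Q)\le\xi_Q+x_Q\qquad\text{if $Q$ is not active.}
\end{equation}
We may assume that $d(S\cap Q)>0$. We may also assume that all body vertices of $Q$ in $S$ are saturated, since otherwise $\xi_Q\ge Y$. By Lemma \ref{lem:block}(iv), $S$ then contains both bank vertices or neither.

Suppose it contains neither. Since $S$ contains $g$ or a saturated token, it contains $g$. The tokens supply at most $h$ units to $g$, so $x_Q\ge k_v$, a contradiction.

So $S$ contains both. Then $d(S\cap Q)>0$ forces $g$ and all tokens into $S$, and $d(S\cap Q)=1$. The missing satellites have even capacities, so they do not form a removable set. By Lemma \ref{lem:block}(iii), $\xi_Q+x_Q\ge1$. This proves \eqref{eq:inactive}.

Let $I$ be the number of active blocks, and let $[o\in S]$ be the indicator of $o\in S$. The hubs in $S$ have total capacity at least $\sum_Qx_Q$. Therefore
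\begin{equation}\label{eq:sum}
d(S)\le\xi(S)+YI-2\eta M\,[o\in S].
\end{equation}
Let $n_v$ be the number of active blocks of $v$. The active blocks draw at least $I+L\sum_{vv'\in E(F)}(n_v+n_{v'})$ units from the hubs. They can draw at most $n\,[o\in S]$ units from the root, and at most $L$ units from each edge hub with $n_v+n_{v'}\ge1$. Hence
\[
I+L\sum_{vv'\in E(F)}\max\{n_v+n_{v'}-1,\,0\}\le n\,[o\in S].
\]
If $o\notin S$, then $I=0$. If $o\in S$, we can discard at most $n/L$ active blocks so that at most one remains at the two ends of each edge of $F$. Since $F$ has no isolated vertex, the remaining blocks belong to distinct, pairwise non-adjacent vertices. Thus $I\le\eta n/q+n/L\le2\eta n/q$, that is, $YI\le2\eta M$. In both cases \eqref{eq:sum} gives $d(S)\le\xi(S)$.
\end{proof}

Now pad all bodies and hubs, with $W=2Y$, and call the resulting game $\Gamma(F)$. It belongs to $\mathcal G(l,\beta)$, and Lemma \ref{lem:link} holds for it by Lemma \ref{lem:pad}. Each ring contributes $(l-1)\bb$ to $\LP$. Before padding, each body has capacity at most $14Y$ and contributes at most $14Y^2$. We pad between $M$ and $(2h+6)M\le3YM$ vertices, and each adds $2\beta Y$. Thus
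\begin{equation}\label{eq:size}
\kappa M\le\LP\le(\kappa+13\bb Y^2)M .
\end{equation}

\begin{theorem}\label{thm:gap}
There are absolute constants $c>0$ and $l_0$ such that the following hold for every fixed odd $l\ge l_0$ and every fixed $\beta\ge1$, with $\varepsilon=l^{-c}$.
\begin{enumerate}
\item On $\mathcal G(l,\beta)$, it is NP-hard to distinguish $\alpha^*\ge1-\frac\varepsilon\kappa$ from $\alpha^*\le1-\frac{1-\varepsilon}\kappa$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time mechanism finds an allocation in the $(1-\frac{1-\varepsilon}\kappa)$-approximate core of every game in $\mathcal G(l,\beta)$ with $\alpha^*\ge1-\frac\varepsilon\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T$ be the largest integer with $13C_1^{2T}\le\sqrt l$. Then $T=\Theta(\log l)$. So we can choose $c$ and $l_0$ such that $T\ge2$ and $8\eta+l^{-1/2}<\varepsilon$ for all $l\ge l_0$. Put $\alpha_0=1-\frac{1-\varepsilon}\kappa$. By Lemma \ref{lem:link} and \eqref{eq:size}, every game $\Gamma(F)$ satisfies
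\begin{equation}\label{eq:both}
\aLP\le1-\frac{1-\eta}{\kappa(1+l^{-1/2})}<\alpha_0,\qquad \tau\ge\gamma(N)\ge(\kappa-1)M\ge\frac{\kappa M}2 .
\end{equation}

(i) If the formula is satisfiable, then $\alpha^*=\aLP<\alpha_0$. Otherwise $\tau-\gamma(N)\le3\eta M$, so $\alpha^*\ge1-6\eta/\kappa\ge1-\varepsilon/\kappa$.

(ii) Let $k=\lceil1/\eta\rceil$, and take $k$ formulas of which exactly one is satisfiable. Let $F_1,\dots,F_k$ be their graphs. After replacing each graph by disjoint copies of itself, we may assume that all have the same number of vertices. This takes polynomial time because $k$ is constant.

Let $\Gamma$ be the disjoint union of the games $\Gamma(F_i)$. Write $N_i,\tau_i,\LP_i$ for the player set and the two values of $\Gamma(F_i)$. The quantities $\gamma(N)$, $\tau$ and $\LP$ add over the union. So $\Gamma$ has $\aLP<\alpha_0$ and $\tau\ge k\kappa M/2$, and
\[
\tau-\gamma(N)\le M+3\eta kM\le4\eta kM .
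\]
Hence $\alpha^*\ge1-8\eta/\kappa\ge1-\varepsilon/\kappa$, and the mechanism returns an allocation $a$ in the $\alpha_0$-approximate core of $\Gamma$.

Choose $i$ minimizing $a(N_i)/\LP_i$. This quotient is at most $a(N)/\LP\le\aLP<\alpha_0$. Since $a/\alpha_0$ is stable, we get $\tau_i\le a(N_i)/\alpha_0<\LP_i$. By Lemma \ref{lem:link}(i), the $i$-th formula is unsatisfiable. Now apply Lemma \ref{lem:select}.
\end{proof}

Since $(1-\frac{1-2\varepsilon}{\kappa})(1-\frac\varepsilon\kappa)\ge1-\frac{1-\varepsilon}\kappa$, Lemma \ref{lem:upper} and Theorem \ref{thm:gap}(ii) give the threshold.

\begin{theorem}\label{thm:threshold}
Fix $\beta\ge1$ and an odd $l\ge l_0$. On $\mathcal G(l,\beta)$, the ratio $1-\frac1{\kappa-1}$ is achievable in polynomial time. The ratio $1-\frac{1-2l^{-c}}{\kappa}$ is not, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\subsection{Placing two formulas in one block}

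We turn to unit weights and non-empty cores. The next gadget adapts the layered encoding of 3SAT as a path with forbidden pairs \cite{GMO}. For a 3-CNF formula $\varphi$ with $m\ge1$ clauses and for $\rho\in\{2,3\}$, define a bipartite graph $X_\rho(\varphi)$ as follows.
\begin{itemize}[itemsep=1pt]
\item Side $A$ contains \emph{connectors} $p_0,\dots,p_m$. The \emph{terminals} $p_0$ and $p_m$ have capacities $\rho$ and $6-\rho$, and the other connectors have capacity $6$. Side $A$ also contains a \emph{conflict vertex} of capacity $18$ for each pair of complementary literal occurrences.
\item Side $B$ has a vertex $u$ for each literal occurrence. If $u$ occurs in clause $i$, it is adjacent to $p_{i-1}$, to $p_i$, and to the conflict vertices of the $k_u$ pairs that contain it. Its capacity is $6+18k_u$.
\end{itemize}
All capacities are divisible by $\rho$, and those of non-terminals are divisible by $6$. All prices in this subsection are $1$. So all weights are $2$, which is equivalent to unit weights.

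\begin{lemma}\label{lem:formula}
If $\varphi$ is satisfiable, then $X_\rho(\varphi)$ has a perfect coalition containing $p_0$. Otherwise every coalition $P$ of $X_\rho(\varphi)$ that contains a terminal has $\xi(P)\ge2$.
\end{lemma}
\begin{proof}
Given a satisfying assignment, choose one true occurrence in each clause. The occurrence chosen in clause $i$ takes $\rho$ units from $p_{i-1}$, takes $6-\rho$ units from $p_i$, and takes $18$ units from each of its conflict vertices. The vertices used form a perfect coalition.

Conversely, let $P$ be perfect and contain a terminal, and fix a $b$-matching that saturates $P$. An occurrence $u\in P$ receives at most $12$ units from connectors. So it receives at least $18k_u-6$ units from its conflict vertices, and hence at least $12$ from each. It follows that no two occurrences in $P$ are complementary. So $u$ alone saturates each of its conflict vertices, and it receives exactly $6$ units from connectors.

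Let $f_i$ and $f'_i$ be the numbers of units that the occurrences of clause $i$ receive from $p_{i-1}$ and from $p_i$. Modulo $6$, we have $f_i+f'_i\equiv0$ for all $i$, and $f'_i+f_{i+1}\equiv0$ for $i<m$. Also $f_1=\rho$ or $f'_m=6-\rho$. Hence $f_i\equiv\rho\not\equiv0$ for all $i$. Every clause therefore has an occurrence in $P$, and $\varphi$ is satisfiable.

Finally, in a bipartite graph the maximum size of a $b$-matching equals the minimum capacity of a vertex cover \cite{Sch}. So $\xi(P)$ is always a multiple of $\rho$.
\end{proof}

Given formulas $\varphi_2$ and $\varphi_3$, consider the block on the disjoint union of $X_2(\varphi_2)$ and $X_3(\varphi_3)$. Let $p^\rho$ denote the terminal $p_0$ of $X_\rho(\varphi_\rho)$. By Lemma \ref{lem:block}(i) and (iii), $\LP=b(N)$ and $\gamma(N)=\LP-1$.

\begin{lemma}\label{lem:two}
Let $\{\rho,\rho'\}=\{2,3\}$.
\begin{enumerate}
\item If $\varphi_\rho$ is unsatisfiable, then the core is non-empty.
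\item Suppose that $\varphi_\rho$ is satisfiable. Let $a$ satisfy $a(N)\le\LP$, and $a(S)>\gamma(S)$ whenever $\gamma(S)>0$. Then $d=b-a$ satisfies $d(p^{\rho'})>d(p^{\rho})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $d=1$ on the two terminals of $X_\rho(\varphi_\rho)$, let $d(z_A)=-1$, and let $d=0$ elsewhere. Since $d(N)=1=\xi(N)$, it suffices to show that $d$ is a discount. Let $S$ have $d(S)>0$, and note that $d(S)\le2$.

If $S$ contains no bank vertex, then $\xi(S)\ge2$ by Lemma \ref{lem:formula}. If it contains exactly one, then $\xi(S)\ge2$ by Lemma \ref{lem:block}(iv). If it contains both, then it contains both terminals and $d(S)=1$. Every other satellite has capacity divisible by $\rho'$. So the missing satellites do not form a removable set, and $\xi(S)\ge1$ by Lemma \ref{lem:block}(iii).

(ii) Let $P\ni p^\rho$ be a perfect coalition of $X_\rho(\varphi_\rho)$. Then $b(P\cap A)=b(P\cap B)$. The set $D=(P\setminus\{p^\rho\})\cup\{p^{\rho'}\}$ is removable because $|\rho-\rho'|=1$, so $N\setminus D$ is perfect. Thus $d(P)<0$, $d(N\setminus D)<0$ and $d(N)\ge0$. Consequently,
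\[
d(p^{\rho'})-d(p^\rho)=d(D)-d(P)=d(N)-d(N\setminus D)-d(P)>0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nonempty}
Fix $\beta\ge1$, and consider unit-weight games with minimum capacity $\beta$ and $\aLP<1$.
\begin{enumerate}
\item For every fixed odd girth $l\ge3$, it is NP-hard to distinguish a non-empty core from $\alpha^*=\aLP$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time mechanism, given such a game with a non-empty core, always finds an allocation in the $\alpha$-approximate core for some $\alpha>\aLP$.
\item Fix $\varepsilon>0$, and let the odd girth $l$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time mechanism finds an allocation in the $\big(1-\frac1{\bb(l+l^\varepsilon)}\big)$-approximate core of every such game with a non-empty core.
\end{enumerate}
\end{theorem}
\begin{proof}
Pad the body of the block above. All weights are still $2$, the game lies in $\mathcal G(l,\beta)$, and $\aLP=1-1/\LP$. By Lemmas \ref{lem:pad} and \ref{lem:two}(i), its core is non-empty if at least one of the two formulas is unsatisfiable.

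Suppose that $\hat a$ lies in the $\alpha$-approximate core of the padded game for some $\alpha>\aLP$. The vector $\hat a/\aLP$ has total at most $\LP$, and it pays every coalition of positive value strictly more than that value. By Lemma \ref{lem:pad}, its contraction $a$ satisfies the hypothesis of Lemma \ref{lem:two}(ii). Note that $a$ can be computed without knowing $\alpha$.

If both formulas are satisfiable, the two conclusions of Lemma \ref{lem:two}(ii) contradict each other, so $\alpha^*=\aLP$. Taking $\varphi_2=\varphi_3$ proves the first claim of (i). If exactly one formula is satisfiable, the mechanism supplies $\hat a$, and comparing $d(p^2)$ with $d(p^3)$ tells us which one it is. Lemma \ref{lem:select} completes the proof of (i).

For (ii), let $n_0$ be the total capacity of the body before padding. It is polynomial in the size of the formulas and does not depend on $l$. After padding, $\LP\le(l-1)\bb+n_0+2\beta n_0<\bb(l+3n_0)$. Take an odd $l\ge(3n_0)^{1/\varepsilon}$ of polynomial magnitude. Then the factor in (ii) exceeds $\aLP$, and the same argument applies.
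\end{proof}

\section{A better mechanism for unit weights}

For unit weights and fixed $l$, the small odd components can be solved exactly. Chandrasekaran et al.\ \cite{CGK} use a similar component-by-component approach for a different stabilization problem. We again scale all weights to $2$.

Let $D$ be the set of vertices left unsaturated by some maximum $b$-matching. It can be found with $|V|+1$ maximum $b$-matching computations. Let $Z$ be the set of neighbors of $D$ outside $D$. Apply the Gallai--Edmonds theorem \cite{LP} to the graph with $b_v$ copies of each vertex $v$. It gives the following facts.
\begin{itemize}[itemsep=1pt]
\item The coalition $V\setminus(D\cup Z)$ is perfect.
\item Each component $K$ of $G[D]$ is a single vertex or is \emph{critical}. A critical component is non-bipartite, and for every $v\in K$ it has a $b$-matching whose only unused capacity is one unit at $v$.
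\item Some $b$-matching between $Z$ and $D$ saturates $Z$ and sends at most one unit to each critical component.
\end{itemize}
Call a component \emph{large} if it has more than $4l$ vertices, and \emph{small} otherwise. Let $\tau_K$ be the value of $\tau$ for the game on $G[K]$.

\begin{alg}\label{mech}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item For each small component $K$, compute a stable vector $a^K$ of $G[K]$ with total $\tau_K$. For each large $K$, let $a^K$ be the restriction of $b$ to $K$. Put $\sigma_K=b(K)-a^K(K)$.
\item Compute a maximum fractional flow from the components, with supplies $\sigma_K$, to their neighbors in $Z$, with capacities $b_v$. Let $f_K$ be the flow out of $K$. Compute a minimum cut $Z'\subseteq Z$, so that $\sum_K(\sigma_K-f_K)=\sum_{K\in\mathcal K}\sigma_K-b(Z')$, where $\mathcal K$ is the set of components whose neighbors all lie in $Z'$.
\item Let $a=2b$ on $Z'$, let $a=a^K$ on each $K\in\mathcal K$, and let $a=b$ elsewhere. Output $\frac{\gamma(N)}{a(N)}\,a$.
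\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:unit}
On unit-weight games in $\mathcal G(l,\beta)$, Mechanism \ref{mech} has ratio $1-\frac1{4(l\beta-1)}$. Its running time is $2^{O(l)}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Step 1 solves linear programs with at most $2^{4l}$ constraints, which gives the running time. The vector $a$ is stable. Indeed, the payments on $Z'$ cover the edges that meet $Z'$, the vector $a^K$ covers the edges inside $K\in\mathcal K$, and both ends of every other edge are paid their capacity. Its total is $a(N)=b(N)-\sum_K(\sigma_K-f_K)$.

For a critical $K$, we have $b(K)-1\le\tau_K\le b(K)$, and so $f_K\le\sigma_K\le1$. Write the flow as the mean of a random integral flow that uses at most one unit of each critical component and at most $b_v$ units of each single vertex $v$. Augment the integral flow, within the same bounds, until it saturates $Z$. This does not decrease the load of any component.

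Set aside the critical components that remain unused. The other players have a $b$-matching whose only waste is at single-vertex components. A stable vector pays these players at least the weight of that $b$-matching, and it pays at least $\tau_K$ to each component set aside. Let $n_1$ and $n_2$ be the numbers of small and large critical components. Taking expectations gives
\[
\tau\ge b(N)-\sum_{K\text{ single}}(\sigma_K-f_K)-\sum_{K\text{ small critical}}(1-f_K)\sigma_K-n_2 .
\]
Therefore
\[
a(N)-\tau\le\sum_{K\text{ small critical}}f_K(1-\sigma_K)+n_2\le\frac{n_1}4+n_2 .
\]
The vector $a$ pays at least $l\beta-1$ to each small critical component and at least $4l\beta$ to each large one. So $a(N)-\tau\le\frac{a(N)}{4(l\beta-1)}$. The output has factor $\gamma(N)/a(N)=\alpha^*\tau/a(N)$, which proves the ratio.
\end{proof}

\section{Concluding remarks}

The loss $\frac1{l\beta}$ in \cite{XLF} comes from rounding one unit on each odd cycle of an LP solution. For $\beta\ge2$ and large $l$, our results show that every polynomial-time mechanism must sometimes lose almost as much, even on weighted games where almost no loss is necessary.

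Three questions remain open. Theorem \ref{thm:threshold} does not determine the threshold for small $l$; for $l=3$ and $\beta=1$, Lemma \ref{lem:upper} gives the ratio $\frac45$. In Theorem \ref{thm:gap} the good games have $\alpha^*$ close to one, and we do not know whether they can be required to have a non-empty core while $l$ stays fixed. Finally, we have no lower bound matching Theorem \ref{thm:unit}.

\end{document}
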